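# Isolated minimizers for generic $C^{0,1}$ vector optimization problems: two objectives versus three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem $\min_C f(x)$, $g(x)\in -K$, with a fixed compact feasible set $X\subset\mathbb R^n$ and a closed convex pointed cone $C\subset\mathbb R^m$, $m\ge2$, with nonempty interior. The objective varies in the space of Lipschitz maps with the Lipschitz norm. If $m=2$ or $n<m$, we prove that for a residual set of objectives every local weakly efficient point is an isolated minimizer of first order, apart from points whose values form a set of $(m-1)$-dimensional measure zero. If $n\ge m\ge3$ and $X$ has interior points, this fails on a nonempty open set of objectives. For each of them, a whole piece of the frontier is properly efficient, and almost none of its values is attained at an isolated minimizer of first order. The case $m=2$ rests on a variational principle of Ekeland type for one-parameter families on compact metric spaces, in which the perturbation has a small Lipschitz constant jointly in the variable and the parameter.

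*Keywords:* Vector optimization; Lipschitz data; Isolated minimizers; Properly efficient points; Generic properties; Variational principles

## 1. Introduction

Our subject is the vector optimization problem

$$\min{}_C\, f(x),\qquad g(x)\in -K, \tag{1}$$

with $C^{0,1}$ (locally Lipschitz) maps $f:\mathbb R^n\to\mathbb R^m$, $g:\mathbb R^n\to\mathbb R^p$ and closed convex cones $C$, $K$. We assume throughout that $m\ge2$, that $C$ is pointed and has nonempty interior, and that the feasible set $X=g^{-1}(-K)$ is nonempty and compact. The constraints stay fixed, while $f$ varies in the Banach space $C^{0,1}(X,\mathbb R^m)$.

Isolated minimizers of first order are the solutions at which the objective worsens at a linear rate [2,3]. Ginchev, Guerraggio and Rocca [1] describe them through Dini derivatives and show that they are properly efficient. Their main question is when the converse holds, and they obtain it under a nondegeneracy condition on the Dini derivative. This leaves open how much of the solution set the first-order theory actually describes. For smooth data it may describe very little: if $n\ge m$, no interior point of $X$ is an isolated minimizer of first order. We ask what happens for typical data in the class $C^{0,1}$ itself.

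For a scalar objective the answer is easy. Adding $\varepsilon\|x-x^0\|$ makes a minimizer $x^0$ isolated, and it stays isolated under small Lipschitz perturbations. A vector problem usually has an $(m-1)$-dimensional frontier of optimal values, so one perturbation has to serve a continuum of solutions. Call a set of values *negligible* if its $(m-1)$-dimensional Hausdorff measure is zero. We prove the following.

* In all dimensions, for generic $f$, the weakly efficient points that are not properly efficient have a negligible set of values (Theorem 2.1).
* If $m=2$ or $n<m$, then for generic $f$ the same is true of the weakly efficient points that are not isolated minimizers of first order (Theorem 4.1). No convexity or constraint qualification is needed.
* If $n\ge m\ge3$ and $X$ has interior points, there is a nonempty open set of objectives for which a non-negligible set of properly efficient values is attained at no isolated minimizer of first order (Theorem 5.1).

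For feasible sets with interior points, this settles the generic, almost everywhere form of the question in all dimensions.

Ekeland's principle [4], its Baire category form [5] and the vector results in [6–8] produce one distinguished solution. The parametric principles in [9,10] treat a family of problems at once, but they assume convexity and give perturbations that are only continuous in the parameter. Uniqueness of the optimal vector for almost every weighted sum is proved in [11], and generic smooth problems are studied in [12,13]. We know of no earlier result giving linear growth along almost the entire frontier of a generic Lipschitz problem.

Several ideas in the proofs come from elsewhere. The recursion in Lemma 3.1 is inspired by the incremental scheme for rate-independent evolutions [14] and by work functions for metrical task systems [15]. Working near the supremum of a bounded functional is familiar from differentiability theory [16]. The counterexample uses corrugations in the manner of Nash [17], with slopes that are square summable but not summable, as in Schioppa's construction [18].

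The paper is organized as follows. Section 2 introduces the solution concepts and treats proper efficiency. Section 3 proves the parametric variational principle. Section 4 applies it to problem (1) and draws consequences for the Dini conditions and for the sense II solutions of [1]. Section 5 deals with three or more objectives.

## 2. Minimizers, scalarization and generic proper efficiency

Euclidean norms are written $\|\cdot\|$, and $|E|$ is the Lebesgue measure of a set $E$. The norm of $C^{0,1}(X,\mathbb R^m)$ is $\sup\|f\|+\operatorname{Lip}f$. A property is *generic* if it holds on a residual subset of this space. We write $d$ for the distance in $X$. In this section and the next, $X$ may be any compact metric space.

**Definition 2.1.** A point $x^0\in X$ is called

(i) a *$w$-minimizer* if $f(x)-f(x^0)\notin-\operatorname{int}C$ for all $x\in X$ near $x^0$;

(ii) a *$p$-minimizer* if the same holds with $C$ replaced by some closed cone $\tilde C$ with $C\setminus\{0\}\subset\operatorname{int}\tilde C$;

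(iii) an *$i$-minimizer of order $k$* if, for some $A>0$ and all $x\in X$ near $x^0$,
$$\operatorname{dist}\big(f(x)-f(x^0),-C\big)\ge A\,d(x,x^0)^k .$$

These are the notions of [1]. An $i$-minimizer is of first order unless another order is stated. For Lipschitz $f$, every $i$-minimizer is a $p$-minimizer [1, Theorem 3.2].

Fix $e\in\operatorname{int}C$ and a hyperplane meeting $C$ only at $0$. Choose linear coordinates in which this hyperplane is $\mathbb R^{m-1}\times\{0\}$ and $e=(0,1)$. The scalarizing function $\sigma(y)=\min\{r: y\in re-C\}$ of [19] is sublinear, and

$$\sigma(\tau,r)=r+N(\tau),\qquad \|\tau\|\le N(\tau)\le c\|\tau\|, \tag{2}$$

after a rescaling of $\tau$. We have $-C=\{\sigma\le0\}$ and $-\operatorname{int}C=\{\sigma<0\}$. Moreover, $\max\{\sigma,0\}$ is bounded above and below by positive multiples of $\operatorname{dist}(\cdot,-C)$.

In these coordinates we write $f=(t,\varphi)$, with $t:X\to\mathbb R^{m-1}$. For $A\ge0$ define the compact set

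$$S_A(f)=\{x\in X:\ \sigma(f(x')-f(x))\ge A\,d(x',x)\ \text{ for all }x'\in X\}.$$

Then $W(f)=S_0(f)$ is the set of global $w$-minimizers, and $S(f)=\bigcup_{A>0}S_A(f)$ consists of $i$-minimizers. Applying the defining inequality to two points in both orders gives

$$|\varphi(x)-\varphi(x')|\le c\|t(x)-t(x')\|\quad\text{on }W(f), \tag{3}$$

$$A\,d(x,x')\le c\|t(x)-t(x')\|\quad\text{on }S_A(f). \tag{4}$$

By (3), a subset of $W(f)$ has a negligible image under $f$ exactly when its image under $t$ is Lebesgue null.

**Lemma 2.1.** *On $C^{0,1}(X,\mathbb R^m)$, the function $\mu(f)=|t(W(f))|$ is upper semicontinuous and the function $\mu_0(f)=|t(S(f))|$ is lower semicontinuous.*

**Proof.** Let $f_i=(t_i,\varphi_i)\to f$. Every cluster point of a sequence $x_i\in W(f_i)$ belongs to $W(f)$. Hence $t_i(W(f_i))$ eventually lies in any given neighbourhood of the compact set $t(W(f))$. This proves the first claim.

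Fix $A>0$ and put $\varepsilon_i=\operatorname{Lip}(f_i-f)$. For large $i$ we have $S_A(f)\subset S(f_i)$. By (4),
$$\|t_i(x)-t_i(x')\|\ge(1-c\varepsilon_i/A)\|t(x)-t(x')\|\quad\text{on }S_A(f).$$
Thus $\liminf\mu_0(f_i)\ge|t(S_A(f))|$. Now let $A\downarrow0$. □

**Remark 2.1.** Local minimizers reduce to global ones. Let $X_1,X_2,\dots$ be the closed balls of $X$ with rational radii and centres in a countable dense set. Every $w$-minimizer belongs to $W(f|_{X_i})$ for some $X_i$ that is a neighbourhood of it. Lipschitz maps extend, so restriction to $X_i$ is a bounded surjective operator. It is therefore open, and preimages of residual sets are residual. In Theorems 2.1 and 4.1 it thus suffices to consider points of $W(f)$.

**Theorem 2.1.** *For generic $f$, the $w$-minimizers that are not $p$-minimizers have a negligible set of values.*

**Proof.** Being semicontinuous, $\mu$ is continuous at a generic $f$. For such $f$ and $0<a<1$, put $f_a=(at,\varphi)$. Then $W(f_a)\subset W(f)$. The points of $W(f_a)$ are $p$-minimizers of $f$, with $\tilde C=\{(\tau,r):r\ge aN(-\tau)\}$. Moreover,
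$$|t(W(f_a))|=a^{1-m}\mu(f_a)\to\mu(f)\quad\text{as }a\uparrow1 .$$
By (3), a point of $W(f)$ whose $t$-value lies in $t(W(f_a))$ belongs to $W(f_a)$. The claim follows. □

## 3. A parametric variational principle

**Theorem 3.1.** *Let $X$ be a compact metric space and $I$ a compact interval. Let $F:I\times X\to\mathbb R$ be continuous, and Lipschitz in the first variable uniformly in the second. For every $\varepsilon>0$ there exist a function $h:I\times X\to\mathbb R$ with*

$$|h|\le\varepsilon,\qquad |h(\tau,x)-h(\tau',x')|\le\varepsilon\big(|\tau-\tau'|+d(x,x')\big), \tag{5}$$

*a compact set $E\subset I$ with $|I\setminus E|\le\varepsilon$, a Lipschitz map $\gamma:E\to X$ and a constant $A>0$, such that*

$$(F+h)(\tau,x)\ge(F+h)(\tau,\gamma(\tau))+A\,d(x,\gamma(\tau))\qquad(\tau\in E,\ x\in X). \tag{6}$$

The difficult requirement is the small Lipschitz constant in $\tau$. We need it because in Section 4 the parameter is replaced by $t(x)$.

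After rescaling, we may assume that $I=[0,1]$, that $\operatorname{diam}X\le1$, and that $F$ is $1$-Lipschitz in $\tau$. We first work with perturbations that are finite minima.

Let $J\subset I$ be a compact interval, and let $G:J\times X\to\mathbb R$ be continuous and $1$-Lipschitz in $\tau$. Consider a finite family of pairs $(c_a,\psi_a)$, where $c_a:J\to\mathbb R$ is continuous and piecewise $C^1$, and $\psi_a:X\to\mathbb R$ is Lipschitz. Put

$$V_a(\tau)=c_a(\tau)+\min_{x\in X}\big(G(\tau,x)+\psi_a(x)\big),\qquad V=\min_aV_a .$$

Thus $V$ is the optimal value of $G+\min_a(c_a+\psi_a)$. An index $a$ is *active* at $\tau$ if $V_a(\tau)=V(\tau)$.

**Definition 3.1.** The family is an *array* for $G$ if at almost every $\tau$ exactly one index $a(\tau)$ is active. Its *slope* is $u(\tau)=c'_{a(\tau)}(\tau)$.

**Remark 3.1.** Any finite family becomes an array after suitable, arbitrarily small constants are added to the $c_a$. Indeed, each difference $V_a-V_b$ has only countably many level sets of positive measure. Where the active index was already unique, it is unchanged outside a set of arbitrarily small measure.

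The next lemma gives an alternative. Either a small perturbation produces a selection of minimizers with bounded variation, or some small array has a mean slope of prescribed sign and definite size.

**Lemma 3.1.** *Let $J$ and $G$ be as above, let $\delta,\eta,\rho\in(0,1)$, and let $s\in\{-1,1\}$. At least one of the following holds.*

(i) *There are a function $\omega:J\times X\to[-\rho,\rho]$, which is $\delta$-Lipschitz in $\tau$ and $\rho$-Lipschitz in $x$, and a map $\gamma:J\to X$ of bounded variation, such that $\gamma(\tau)$ minimizes $(G+\omega)(\tau,\cdot)$ for all $\tau$ in a set of measure at least $(1-\eta)|J|$.*

(ii) *There is an array for $G$ with*

$$\sup|c_a|+\sup|\psi_a|\le4\rho,\qquad |c_a'|\le2\delta,\qquad \operatorname{Lip}\psi_a\le2\rho, \tag{7}$$

*whose slope satisfies $s\int_Ju\ge\eta\delta|J|/2$.*

**Proof.** By reflecting $J$ we may assume $s=-1$. Put
$$\hat G(\tau,y)=\min_{x\in X}\big(G(\tau,x)+2\rho\,d(x,y)\big).$$
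This function is $1$-Lipschitz in $\tau$ and $2\rho$-Lipschitz in $y$, and $\hat G\le G$.

*Step 1: discretization.* Let $\nu$ be a positive integer and $Y$ a finite $1/\nu$-net of $X$. A Lipschitz function agrees with a $C^1$ function outside a set of arbitrarily small measure [20, 3.1.16]. Apply this to each $\hat G(\cdot,y)$, $y\in Y$, and interpolate the resulting $C^1$ functions linearly on a fine uniform partition of $J$. We obtain piecewise affine functions $P_y$, piecewise $C^1$ functions $e_y$ and a set $D\subset J$ with

$$P_y=\hat G(\cdot,y)+e_y\ \text{ on }D,\qquad |e_y|,\ |e_y'|\le1/\nu,\qquad |J\setminus D|\le1/\nu .$$

Refine this partition into steps $[\tau_{i-1},\tau_i]$, $1\le i\le L$, of equal length $\kappa$.

Let $q_0=0$, and let $y_0$ minimize $P_y(\tau_0)$. For $i\ge1$ choose $y_i\in Y$ minimizing $P_y(\tau_i)+q_{i-1}(y)$, taking $y_i=y_{i-1}$ whenever possible. Then set

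$$q_i(x)=\min\big\{q_{i-1}(x),\ q_{i-1}(y_i)-\delta\kappa+\rho\,d(x,y_i)\big\},\qquad x\in X. \tag{8}$$

Each $q_i$ is $\rho$-Lipschitz. Consequently
$$q_{i-1}-\delta\kappa\le q_i\le q_{i-1},\qquad q_i(y_i)=q_{i-1}(y_i)-\delta\kappa .$$
In particular, $y_i$ also minimizes $P_y(\tau_i)+q_i(y)$.

Call step $i$ *regular* if $y_i=y_{i-1}$. On any other step, compare the functions $P_y+q_{i-1}(y)$ for $y=y_{i-1}$ and $y=y_i$ at the two endpoints. This shows that $P_{y_i}$ has strictly smaller slope than $P_{y_{i-1}}$. Hence each interval of the original partition contains fewer than $\#Y$ irregular steps. We take $\kappa$ so small that the irregular steps have total length at most $1/\nu$.

Let $q(\tau,x)$ interpolate the $q_i(x)$ linearly in $\tau$. On a regular step, $y_i$ minimizes $P_y(\tau)+q(\tau,y)$ at both endpoints, and therefore throughout. Let $\bar x$ minimize $q_L$, and put
$$\omega_\nu(\tau,x)=q(\tau,x)-q(\tau,\bar x),\qquad \Delta_\nu=\delta|J|+q_L(\bar x).$$
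Since $-\delta\le\partial_\tau q\le0$, the function $\omega_\nu$ satisfies the bounds required of $\omega$ in (i). Also,

$$\sum_{i=1}^L\int_{\tau_{i-1}}^{\tau_i}\partial_\tau\omega_\nu(\tau,y_i)\,d\tau=-\Delta_\nu . \tag{9}$$

*Step 2: suppose that $\Delta_\nu\ge\eta\delta|J|$ for infinitely many $\nu$.* For $y\in Y$ take
$$\psi_y=2\rho\,d(\cdot,y),\qquad c_y=\omega_\nu(\cdot,y)+e_y .$$
On step $i$, subtract $\nu^{-1}\operatorname{dist}(\tau,\{\tau_{i-1},\tau_i\})$ from $c_{y_i}$. Then $y_i$ is the only active index at the points of $D$ interior to a regular step $i$.

By Remark 3.1 we obtain an array whose active index on step $i$ is $y_i$, outside a set of total measure at most $3/\nu$. For large $\nu$ it satisfies (7). By (9), $\int_Ju=-\Delta_\nu+O(1/\nu)$. Thus (ii) holds.

*Step 3: suppose that $\Delta_\nu<\eta\delta|J|$ for all large $\nu$.* Unwinding (8) gives indices $i_1<\dots<i_r$ with
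$$\min q_L=-r\delta\kappa+\rho\ell,\qquad \ell=\sum_{j<r}d(y_{i_j},y_{i_{j+1}}).$$
Hence $\Delta_\nu=\delta(|J|-r\kappa)+\rho\ell$. Both terms are nonnegative, so
$$r\kappa>(1-\eta)|J|,\qquad \ell\le\delta|J|/\rho .$$

Let $\gamma_\nu$ be a step function of variation $\ell$ that equals $y_{i_j}$ inside step $i_j$. Consider the points of $D$ inside those steps $i_j$ that are regular. They form a set $E_\nu$ of measure at least $(1-\eta)|J|-2/\nu$. For $\tau\in E_\nu$, the point $\gamma_\nu(\tau)$ minimizes $(\hat G+\omega_\nu)(\tau,\cdot)$ over $X$ up to an error $5/\nu$.

By the Arzelà–Ascoli theorem, a subsequence of $\omega_\nu$ converges uniformly to some $\omega$. The maps $\gamma_\nu$ have uniformly bounded variation and take values in a compact space. By Helly's theorem [21], a further subsequence converges pointwise to a map $\gamma$ of bounded variation. Along this subsequence, $\limsup E_\nu$ has measure at least $(1-\eta)|J|$. For $\tau$ in this set, $y=\gamma(\tau)$ minimizes $(\hat G+\omega)(\tau,\cdot)$.

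Let $x$ attain the minimum defining $\hat G(\tau,y)$. Then
$$(\hat G+\omega)(\tau,y)\ge(G+\omega)(\tau,x)+\rho\,d(x,y)\ge(\hat G+\omega)(\tau,x)+\rho\,d(x,y).$$
Thus $x=y$ and $\hat G(\tau,y)=G(\tau,y)$. Since $\hat G\le G$, the point $y$ minimizes $(G+\omega)(\tau,\cdot)$. This is (i). □

To prove the theorem, we nearly maximize a bounded functional that rewards oscillation of $V$ and penalizes the slope $u$. Where $u$ is small, adding an oscillation increases the functional. Where $u$ is not small, alternative (ii) increases it. So alternative (i) must hold on most of $I$.

**Proof of Theorem 3.1.** Let $\varepsilon<1$ and set
$$\eta=\frac\varepsilon5,\qquad H=\frac9\eta\Big(\frac3\varepsilon\Big)^4,\qquad u_0=(14H)^{-1/2},\qquad \delta=\frac{u_0\eta}{7+24H}.$$
Note that $\delta<\min\{u_0,\varepsilon/3\}$. Let $\beta(u)=u^2+Hu^4$.

*Step 1: an almost extremal array.* Call an array for $F$ on $I$ *admissible* if, for all $a$,
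$$\sup|c_a|+\sup|\psi_a|<\varepsilon,\qquad \sup|c_a'|<\varepsilon,\qquad \operatorname{Lip}\psi_a<\varepsilon .$$
For admissible arrays define
$$\Psi=\int_I\big(2V'(\tau)^2-\beta(u(\tau))\big)\,d\tau .$$
Since $|V'|\le2$, we have $\Psi\le8$. The array consisting of the single pair $(0,0)$ has $\Psi\ge0$. Fix an admissible array with

$$\Psi>\sup\Psi-\eta\delta^2/2. \tag{10}$$

Then $H\int_Iu^4\le9$, so $|u|<\varepsilon/3$ outside a set of measure at most $\eta$.

On an open set of full measure, the active index is unique and locally constant, and $u$ is continuous. We can therefore choose finitely many disjoint compact intervals $J_l$, of total length at least $1-2\eta$, such that on each $J_l$:

* a single index $a_l$ is active;
* $|u|<\varepsilon/3$;
* the oscillation of $\beta'(u)$ is at most $\delta$.

Put $G_l=F+\psi_{a_l}$ on $J_l\times X$.

*Step 2: inserting small arrays.* For small $\rho>0$ let
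$$\zeta_l(\tau)=\min\{10\rho,\ \sqrt\rho\,\operatorname{dist}(\tau,J_l)\}-5\rho .$$
Suppose that on some of the intervals $J_l$ we are given an array $(\tilde c_b,\tilde\psi_b)$ for $G_l$ satisfying (7), with slope $\tilde u$. Extend each $\tilde c_b$ continuously to $I$ by constants. Enlarge the fixed array by all the pairs
$$\big(c_{a_l}+\tilde c_b+\zeta_l,\ \ \psi_{a_l}+\tilde\psi_b\big).$$

For small $\rho$ the admissibility bounds persist. In particular, the new slopes are at most $\varepsilon/3+2\delta$ in absolute value on $J_l$, and at most $\sup|c_{a_l}'|+\sqrt\rho$ elsewhere.

On $J_l$ the pairs added for this interval give values below $V_{a_l}$. At distance at least $10\sqrt\rho$ from $J_l$ they give values above $V_{a_l}$. Hence, for small $\rho$:

* the new slope on $J_l$ is $u+\tilde u$;
* nothing changes outside the $10\sqrt\rho$-neighbourhoods of the chosen intervals;
* $V$ changes uniformly by at most $9\rho$.

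Remaining ties are removed by Remark 3.1, with an arbitrarily small effect. The contribution to the change in $\Psi$ from outside the chosen intervals tends to zero with $\rho$.

*Step 3: two ways to increase $\Psi$.* Suppose first that $|u|\le u_0$ on $J_l$. Insert the single pair $(\tilde c,0)$, where $\tilde c$ is a sawtooth function with slopes $\pm\delta$ and $|\tilde c|\le\rho$. As $\rho\to0$, the derivatives $\tilde c'$ tend weakly to zero in $L^2(J_l)$, while $\tilde c'^2=\delta^2$. The change in the integral over $J_l$ therefore tends to
$$\int_{J_l}\big(2\delta^2-\delta^2-H(6u^2\delta^2+\delta^4)\big)\,d\tau\ \ge\ \frac{\delta^2}2|J_l| .$$

On every other interval there is a point $\tau^*$ with $|u(\tau^*)|>u_0$. Apply Lemma 3.1 to $G_l$ with $s=-\operatorname{sign}u(\tau^*)$. Pass to a sequence $\rho\to0$ along which each of these finitely many intervals always satisfies the same alternative.

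Where this alternative is (ii), insert the array it supplies. We have $|\beta'(u(\tau^*))|\ge2u_0$, and $\beta''\le2+12H$ on $[-1,1]$. Taylor's formula gives
$$\int_{J_l}\big(\beta(u+\tilde u)-\beta(u)\big)\,d\tau\le\big(-u_0\eta\delta+2\delta^2+4(1+6H)\delta^2\big)|J_l|=-\delta^2|J_l| .$$
The integral $\int_{J_l}V'^2$ is lower semicontinuous under uniform convergence of uniformly Lipschitz functions. So the lower limit of the gain on $J_l$ is at least $\delta^2|J_l|$.

Make all these insertions simultaneously. By (10), the intervals involved have total length less than $\eta$. The remaining intervals have total length at least $1-3\eta$, and they satisfy alternative (i) along our sequence of values of $\rho$.

*Step 4: the perturbation.* Fix a sufficiently small $\rho$ from this sequence. On the remaining intervals take $\omega_l$ and $\gamma_l$ from (i). Extend $\omega_l$ continuously to $I\times X$ so that it is constant in $\tau$ on each side of $J_l$. Define
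$$h_0=\min\Big\{\min_a(c_a+\psi_a),\ \min_l\,(c_{a_l}+\psi_{a_l}+\omega_l+\zeta_l)\Big\}.$$
As in Step 2, $h_0$ satisfies (5). For $\tau\in J_l$, the least value of $(F+h_0)(\tau,\cdot)$ comes from the term containing $\omega_l$. Thus every minimizer of $(G_l+\omega_l)(\tau,\cdot)$ minimizes $(F+h_0)(\tau,\cdot)$.

Joining the $\gamma_l$ gives a map $\gamma:I\to X$ of bounded variation that selects a minimizer on a set of measure at least $1-4\eta$. Its variation function is monotone, hence differentiable almost everywhere. So for almost every $\tau$ there is $M$ with $d(\gamma(\tau),\gamma(\tau'))\le M|\tau-\tau'|$ for all $\tau'$. It follows that there is a compact set $E$, with $|E|\ge1-5\eta$, on which $\gamma$ selects minimizers and is $M$-Lipschitz for one $M\ge1$.

Finally put
$$h(\tau,x)=h_0(\tau,x)+\varepsilon\min_{\tau'\in E}\big(|\tau-\tau'|+d(x,\gamma(\tau'))\big).$$
For $\tau\in E$, the added term vanishes at $\gamma(\tau)$ and is at least $(\varepsilon/M)\,d(x,\gamma(\tau))$. This gives (6), and (5) holds with $3\varepsilon$ in place of $\varepsilon$. Since $\varepsilon$ was arbitrary, the theorem follows. □

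## 4. Generic isolated minimizers and first-order conditions

**Theorem 4.1.** *Suppose that $m=2$ or $n<m$. For generic $f\in C^{0,1}(X,\mathbb R^m)$ there is a negligible set $\mathcal N\subset\mathbb R^m$ such that every $w$-minimizer $x^0$ with $f(x^0)\notin\mathcal N$ is an $i$-minimizer of first order. For $m=2$ this holds on every compact metric space $X$.*

**Proof.** Let $\eta>0$. Call $f=(t,\varphi)$ *$\eta$-regular* if there are a compact set $\Sigma\subset W(f)$ and a constant $M$ with

$$|t(W(f))\setminus t(\Sigma)|<\eta,\qquad d(x,x')\le M\|t(x)-t(x')\|\quad\text{on }\Sigma. \tag{11}$$

We first show that $\eta$-regular objectives are dense.

*The case $m=2$.* Let $I$ be a compact interval containing $t(X)$. Apply Theorem 3.1, with $\varepsilon<\min\{1,\eta\}$, to
$$F(\tau,x)=\varphi(x)+(c+1)|t(x)-\tau|,$$
where $c$ is the constant in (2). Put $\tilde\varphi(x)=\varphi(x)+h(t(x),x)$ and $\tilde f=(t,\tilde\varphi)$. The distance from $\tilde f$ to $f$ is at most $\varepsilon(2+\operatorname{Lip}t)$.

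Let $x\in W(\tilde f)$ and $\tau=t(x)$. For all $x'\in X$,
$$(F+h)(\tau,x')\ge\tilde\varphi(x')+N(t(x')-\tau)\ge\tilde\varphi(x)=(F+h)(\tau,x).$$
If $\tau\in E$, then (6) forces $x=\gamma(\tau)$. Hence $\Sigma=W(\tilde f)\cap t^{-1}(E)$ satisfies (11) for $\tilde f$.

*The case $n<m$.* Here every $f$ is $\eta$-regular. If $n<m-1$, then $t(X)$ is null. If $n=m-1$, extend $t$ to a Lipschitz map on $\mathbb R^n$. The points where it has no invertible derivative have a null image. The other points are covered by countably many Borel sets on which $t$ is bi-Lipschitz [20, 3.2.2, 3.2.3].

By inner regularity, there are finitely many compact subsets of $W(f)$ on which $t$ is bi-Lipschitz, whose images are disjoint and cover $t(W(f))$ up to measure less than $\eta$. Their union satisfies (11).

*Conclusion.* Let $f$ be $\eta$-regular. We show that it is a limit of objectives with $\mu-\mu_0<\eta$. This is clear if $\Sigma$ is empty. Otherwise put
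$$f_\lambda=\big((1+\lambda)t,\ \varphi+\lambda\operatorname{dist}(\cdot,\Sigma)\big),\qquad\lambda>0 .$$
For $x\in\Sigma$ and $x'\in X$, (2) gives
$$\sigma(f_\lambda(x')-f_\lambda(x))\ge\lambda\big(\|t(x')-t(x)\|+\operatorname{dist}(x',\Sigma)\big).$$
Passing through a point of $\Sigma$ nearest to $x'$, we also get
$$d(x',x)\le(1+M\operatorname{Lip}t)\operatorname{dist}(x',\Sigma)+M\|t(x')-t(x)\| .$$
Hence $\Sigma\subset S(f_\lambda)$ and $\mu_0(f_\lambda)\ge|t(\Sigma)|$. By upper semicontinuity of $\mu$, we have $\mu(f_\lambda)-\mu_0(f_\lambda)<\eta$ for small $\lambda$.

The set $\{\mu-\mu_0<\eta\}$ is therefore dense, and it is open by Lemma 2.1. So $\mu(f)=\mu_0(f)$ for generic $f$.

If $x\in W(f)$, $x^*\in S(f)$ and $t(x)=t(x^*)$, then $f(x)=f(x^*)$ by (3), and hence $x=x^*$. Thus $t(W(f)\setminus S(f))$ is null for generic $f$. Remark 2.1 completes the proof. □

We give two consequences. For $x^0\in\operatorname{int}X$, the Dini derivative $f'_u(x^0)$ is the set of cluster points of $(f(x^0+ru)-f(x^0))/r$ as $r\downarrow0$. By [1, Theorem 4.2], such a point is an $i$-minimizer if and only if

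$$f'_u(x^0)\cap(-C)=\emptyset\quad\text{for all }u\ne0. \tag{12}$$

This sufficient condition for efficiency is thus generically necessary at almost every value.

**Corollary 4.1.** *Let $m=2$ or $n<m$. For generic $f$, the notions of $w$-, $p$- and $i$-minimizer coincide at all points whose value lies outside a negligible set. At such points of $\operatorname{int}X$, each of them is equivalent to (12).*

The sense II solutions of [1] treat an active constraint as a further objective.

**Corollary 4.2.** *For a generic pair $(f_1,f_2)\in C^{0,1}(X,\mathbb R^2)$ and almost every $b\in\mathbb R$, the following holds. If $x^0$ is a local minimizer of $f_1$ on $\{x\in X:f_2(x)\le b\}$ and $f_2(x^0)=b$, then $x^0$ is isolated of first order in sense II. That is, for some $A>0$ and all $x\in X$ near $x^0$,*
$$\max\{f_1(x)-f_1(x^0),\ f_2(x)-b\}\ge A\,d(x,x^0).$$

**Proof.** The point $x^0$ is a $w$-minimizer of $(f_1,f_2)$ for $C=\mathbb R^2_+$. Take $b$ outside the projection of $\mathcal N$ onto the second axis, which is a null set. □

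The exceptional set in Theorem 4.1 cannot be omitted, even for $n=1$ and $m=2$.

**Example 4.1.** Let $X=[0,1]$ and $C=\mathbb R^2_+$. Choose a measurable set $\Omega\subset X$ with $|\Omega|<1/4$ such that $\Omega$ and its complement both have positive measure in every subinterval. Let $f=(f_1,f_2)$ be at distance less than $1/4$ from
$$x\mapsto\Big(x,\ \int_0^x(2\cdot\mathbf 1_\Omega-1)\Big).$$
Then $f$ has uncountably many $w$-minimizers that are not $i$-minimizers of any order.

Indeed, $f_1$ is strictly increasing, $f_2(1)<f_2(0)$, and $f_2$ is monotone on no interval. The set $\{x:f_2(x)=\min_{[0,x]}f_2\}$ is therefore closed, uncountable and nowhere dense, and it consists of $w$-minimizers. Let $P$ be its perfect kernel.

On a gap $(a,b)$ of $P$, the running minimum of $f_2$ is continuous and takes countably many values, so it is constant. Hence $f(a)-f(b)\in-C$. For each $j$, the right endpoints of gaps shorter than $1/j$ are dense in $P$. So the points $x\in P$ for which some $x'$ satisfies
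$$0<|x'-x|<1/j,\qquad \operatorname{dist}(f(x')-f(x),-C)<|x'-x|^j$$
form an open dense subset of $P$. Baire's theorem gives the claim.

## 5. Three or more objectives

Now let $m\ge3$, so that the parameter $\tau$ has dimension at least two. A gradient can then be changed in a direction orthogonal to itself, which affects its length only to second order. This permits infinitely many changes of non-summable size within one Lipschitz bound.

**Theorem 5.1.** *Let $n\ge m\ge3$, and let $X$ have nonempty interior. There is a nonempty open set $\mathcal U\subset C^{0,1}(X,\mathbb R^m)$ such that each $f\in\mathcal U$ has the following property. The set $f(X)$ contains the graph of a Lipschitz function $v:[0,1]^{m-1}\to\mathbb R$ consisting of values of $p$-minimizers, and for almost every $s$ no $i$-minimizer of first order has the value $(s,v(s))$.*

**Proof.** After a similarity of $\mathbb R^n$, we may assume $[-2,2]^n\subset X$.

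*Step 1: a tree of corrugations.* Let $a_j=a/j$, where $a>0$ is small, and let $\eta_0=1$. We construct numbers $\Lambda_j>0$ and put
$$\lambda_j=a_j\Lambda_j,\qquad \eta_j=a_j^2\Lambda_j .$$
At the same time we construct smooth functions $w_\alpha$ on $\mathbb R^{m-1}$, indexed by finite words in the signs $\pm$. They will have bounded second derivatives and satisfy $\|\nabla w_\alpha\|\le1/5$. For the empty word take $w_\emptyset=0$.

Suppose that $w_\alpha$ is defined for all words of length $j-1$. Choose

$$\Lambda_j\le\frac{\eta_{j-1}}{100j} \tag{13}$$

so small that each $\nabla w_\alpha$ oscillates by at most $a_j$ on every cube of side $\Lambda_j$. Tile $\mathbb R^{m-1}$ by such cubes $Q$, with centres $\tau_Q$. Let $Q'$ be the concentric cube of half the side.

Let $\chi_Q$ be the rescaled copy of one fixed smooth cutoff function, with $0\le\chi_Q\le1$, support in the interior of $Q$, and $\chi_Q=1$ on $Q'$. Since $m-1\ge2$, there is a unit vector $e_{\alpha,Q}$ orthogonal to $\nabla w_\alpha(\tau_Q)$. Define
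$$b_\alpha(\tau)=\eta_j\,\chi_Q(\tau)\sin\frac{\langle e_{\alpha,Q},\tau\rangle}{\lambda_j}\quad(\tau\in Q),\qquad w_{\alpha\pm}=w_\alpha\pm b_\alpha .$$

On $Q$, the gradient $\nabla b_\alpha$ is a multiple of $e_{\alpha,Q}$ of length at most $a_j$, plus a term $O(a_j^2)$. Also $|\langle\nabla w_\alpha,e_{\alpha,Q}\rangle|\le a_j$. Therefore
$$\|\nabla w_{\alpha\pm}\|^2\le\|\nabla w_\alpha\|^2+c_m a_j^2,$$
where $c_m$ depends only on $m$. Choosing $a$ with $c_m\sum a_j^2\le1/25$ closes the induction. In particular, each $b_\alpha$ is $1$-Lipschitz.

Let $Z\subset[-1,1]$ be the Cantor set of sums $z=\sum_j z_j\eta_j$, with digits $z_j=\pm1$. If two points of $Z$ first differ in digit $j$, their distance lies between $\eta_j$ and $3\eta_j$. On
$$\Gamma=\mathbb R^{m-1}\times Z\times\{0\}\subset\mathbb R^n$$
define
$$w(\tau,z)=\sum_{j\ge1}z_j\,b_{z_1\dots z_{j-1}}(\tau)=\lim_{j\to\infty}w_{z_1\dots z_j}(\tau).$$
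This function is bounded, $1/5$-Lipschitz in $\tau$ and $3$-Lipschitz in $z$.

*Step 2: the open set and its frontier.* With $c$ from (2), put
$$\varphi_0(x)=\min_{y\in\Gamma}\big(w(y)+(2c+4)\|x-y\|\big),\qquad f_0(x)=(x_1,\dots,x_{m-1},\varphi_0(x)).$$
Then $\varphi_0=w$ on $\Gamma$. Let $\mathcal U$ be the open ball of radius $\varepsilon=1/100$ around $f_0|_X$.

Fix $f=(t,\varphi)\in\mathcal U$. By Kirszbraun's theorem, followed by projection onto a ball, extend $f-f_0$ to $\mathbb R^n$ with supremum norm and Lipschitz constant at most $\varepsilon$. If $x\notin\Gamma$ and $y\in\Gamma$ attains the minimum defining $\varphi_0(x)$, then

$$\sigma(f(y)-f(x))\le\big(-(2c+4)+\varepsilon+c(1+\varepsilon)\big)\|x-y\|<0. \tag{14}$$

For $z\in Z$, the map $\tau\mapsto t(\tau,z)$ differs from the identity by an $\varepsilon$-Lipschitz map. It is therefore a bijection of $\mathbb R^{m-1}$. Both it and its inverse $\theta_z$ are $2$-Lipschitz, and

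$$\|\theta_z(s)-\theta_{z'}(s)\|\le2\varepsilon|z-z'|. \tag{15}$$

Define
$$v(s)=\min_{z\in Z}\varphi(\theta_z(s),z),\qquad \mathcal M=\{x\in\Gamma:\ t(x)\in[0,1]^{m-1},\ \varphi(x)=v(t(x))\}.$$
The function $v$ is $1/2$-Lipschitz. The set $\mathcal M$ lies in $X$, and $f(\mathcal M)$ is the graph of $v$ over $[0,1]^{m-1}$.

We have $\varphi\ge v\circ t$ on $\Gamma$. By (14) and (2), $\varphi>v\circ t$ off $\Gamma$. Hence every point of $X$ whose value lies on this graph belongs to $\mathcal M$. Moreover, the points of $\mathcal M$ are global $p$-minimizers, with $\tilde C=\{(\tau,r):r\ge\|\tau\|/2\}$.

*Step 3: minimality restricts the digits.* Let $x=(\tau,z)\in\mathcal M$ and $\alpha=z_1\dots z_{j-1}$. Reverse digit $j$ of $z$ to obtain $z'$, and put $\tau'=\theta_{z'}(t(x))$. By (15), $\|\tau'-\tau\|\le4\varepsilon\eta_j$. Therefore
$$0\le\varphi(\tau',z')-\varphi(\tau,z)\le-2z_jb_\alpha(\tau)+2\sum_{i>j}\eta_i+7\varepsilon\eta_j ,$$
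which gives

$$z_j\,b_\alpha(\tau)\le\eta_j/20. \tag{16}$$

*Step 4: gaps at every scale.* Divide the $i$-minimizers in $\mathcal M$ according to their growth constant and the radius on which the growth holds, and then into sets of small diameter. As in (4), we obtain countably many sets $\Sigma$ on each of which, for some $M\ge1$,
$$\|x-x'\|\le M\|t(x)-t(x')\| .$$
It remains to prove that $E=t(\Sigma)$ is null for each such $\Sigma$. The $Z$-coordinate of the point of $\Sigma$ over $s$ defines an $M$-Lipschitz map $z:E\to Z$.

Put $r_j=2\sqrt m\,\Lambda_j$, and let $E_j$ be the open $r_j$-neighbourhood of $E$. We claim that, for all large $j$ and all $s_0\in E$,

$$|B(s_0,r_j)\setminus E_{j+1}|\ge c'a_j\,|B(s_0,r_j)|. \tag{17}$$

Here $B$ denotes an open ball, and $c'>0$ depends only on $m$ and $M$.

By (13), $2Mr_j<\eta_{j-1}$ for large $j$. So the points $z(s)$ with $s\in E\cap B(s_0,2r_j)$ all begin with the same word $\alpha$ of length $j-1$. Split these $s$ into $E^+$ and $E^-$ according to digit $j$, and write $\theta=\theta_{z(s_0)}$.

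The sets $\theta(E^+)$ and $\theta(E^-)$ are at least $\eta_j/(2M)$ apart. By (15) and (16), $\pm b_\alpha\le\eta_j/5$ on $\theta(E^\pm)$. Let $O^\pm$ be the open $\eta_j/(8M)$-neighbourhood of $\theta(E^\pm)$. Then

$$\operatorname{dist}(O^+,O^-)\ge\frac{\eta_j}{4M},\qquad \pm b_\alpha<\frac{\eta_j}2\quad\text{on }O^\pm. \tag{18}$$

Let $Q$ be a cube of the $j$th tiling that contains $\theta(s_0)$. Consider a segment in $Q'$, parallel to $e_{\alpha,Q}$ and of length $\pi\lambda_j$, along which $b_\alpha$ increases from $-\eta_j$ to $\eta_j$. A part of it of length at least $\eta_j/(4M)$ lies outside $O^+\cup O^-$. Indeed, by (18):

* if the segment meets both sets, this follows from their separation;
* if it misses $O^+$, its first third misses both sets;
* if it misses $O^-$, its last third misses both sets.

For large $j$, disjoint segments of this kind fill at least a quarter of $Q'$, because $\lambda_j/\Lambda_j\to0$. Since $\eta_j/\lambda_j=a_j$, Fubini's theorem gives
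$$|Q'\setminus(O^+\cup O^-)|\ge\frac{a_j}{16\pi M}|Q'| .$$

The preimage of this set under $\theta$ lies in $B(s_0,r_j)$ and has at least $2^{1-m}$ times its measure. Its distance from $E^+\cup E^-$ is at least $\eta_j/(16M)$, and its distance from the rest of $E$ is at least $r_j$. By (13), both bounds exceed $r_{j+1}$ for large $j$. This proves (17).

Finally, take a maximal $2r_j$-separated subset of $E$. The balls of radius $r_j$ around its points are disjoint and lie in $E_j$, and the balls of radius $3r_j$ cover $E_j$. Summing (17) over these points, we get
$$|E_{j+1}|\le(1-3^{1-m}c'a_j)\,|E_j|$$
for all large $j$. Since $\sum a_j=\infty$, it follows that $|E_j|\to0$. Hence $E$ is null. □

Theorems 4.1 and 5.1 together give the classification.

**Corollary 5.1.** *Let $X\subset\mathbb R^n$ be compact with nonempty interior, and let $m\ge2$. Let $\mathcal G$ be the set of objectives for which the $p$-minimizers that are not $i$-minimizers of first order have a negligible set of values. The following are equivalent:*

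(i) *$\mathcal G$ is residual in $C^{0,1}(X,\mathbb R^m)$;*

(ii) *$\mathcal G$ is dense in $C^{0,1}(X,\mathbb R^m)$;*

(iii) *$m=2$ or $n<m$.*

**Remark 5.1.** Theorem 3.1 fails for two parameters. Take $F=w$ on $[0,1]^2\times Z$. Steps 3 and 4, with $t(\tau,z)=\tau$, show that no sufficiently small Lipschitz perturbation of $F$ admits a Lipschitz selection of minimizers on a set of positive measure.

**Remark 5.2.** Step 2 also works with $\Gamma=\mathbb R^{m-1}\times\{0\}$ and $w=0$, whenever $m\ge2$ and $n\ge m-1$. So in these dimensions, if $X$ has interior points, the frontier has positive measure for a nonempty open set of objectives. Theorem 4.1 is therefore not vacuous there.

Two questions remain open. The negative result concerns first order only, and we have not determined whether some higher order of isolation holds generically at almost every value when $n\ge m\ge3$. Also, Lemma 3.1 uses compactness, and we do not know whether Theorem 3.1, like Ekeland's principle, extends to complete metric spaces.
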